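# A Line-Crossing Proof That Dependency Leakage Is Optimistic

Claude

*Autonomous unpublished manuscript*

## Abstract

When cross-validation folds come from an imperfect clustering, validation samples leak into the training set. Barnes and Dubrawski proved that, for an optimal learner, the validation loss never increases with the leaked fraction. We give a three-sentence proof under the same hypothesis. Each model's risk is a straight line in the mixture weight, and a line that has overtaken another stays ahead. The proof needs no case distinction, and it dispenses with the multipliers and rearrangements in the shortest earlier arguments we know. We also examine two companion claims of the same paper: monotonicity under leakage in the opposite direction, and convexity of the loss. Both are false as stated. We give counterexamples, prove corrected versions, and recover the implication needed for the authors' hypothesis test.

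## 1 Introduction

A predictor is often evaluated on folds built by another algorithm, whose mistakes then become part of the evaluation. Suppose a speech model must work for speakers it has never heard. To test it, one groups the recordings by speaker and holds one group out. If the grouping comes from a clustering algorithm, some recordings of the held-out speaker will be filed under other speakers and used for training. The measured loss then no longer describes a new voice.

Barnes and Dubrawski call this effect *dependency leakage* [1, 2]. Their main theorem [1, Theorem 3.1] fixes the sign of the resulting bias: if the learner is optimal for the distribution it is trained on, more leakage never raises the measured loss. Their hypothesis test and their sketching bound both rely on it.

The original proof goes through a lemma with two cases and three chains of inequalities. Shorter calculations giving the same inequality are known from penalty methods [3] and scoring rules [4, 5]. Our aim is to show that no calculation is needed. The saving over [1] is substantial. The saving over [3, 4, 5] is necessarily smaller: we use the same two consequences of optimality, and remove the algebra that follows them.

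Section 2 fixes the model. Section 3 presents the monotonicity theorem, whose complete proof is Appendix A.1, and then treats the two companion claims. Section 4 turns to the hypothesis test, and Section 5 compares our proof with its predecessors. The proof of the main theorem uses none of the other results.

## 2 Problem Statement

We use the model of [1, Section 2 and Appendix A.1]. Let $P_\mathcal{T}$ be the distribution of the training clusters and $P_\mathcal{V}$ that of the held-out cluster. Let $\mathcal{F}$ be any set of models, let $\ell$ be any loss, and write

$$\ell_P(f)=\mathbb{E}_{(x,y)\sim P}\,\ell(f(x),y).$$

As in [1], the risks $\ell_{P_\mathcal{T}}$ and $\ell_{P_\mathcal{V}}$ are real-valued. The risk under a mixture giving weight $r\in[0,1]$ to the held-out cluster is

$$L_r(f)=(1-r)\,\ell_{P_\mathcal{T}}(f)+r\,\ell_{P_\mathcal{V}}(f). \tag{1}$$

Samples leak from $\mathcal{V}$ to $\mathcal{T}$. At leakage level $p$, the learner trains on the mixture with weight $p$ and returns a model $f_p$. It is *optimal under its training distribution* if, at every level considered,

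$$f_p\in\operatorname*{arg\,min}_{f\in\mathcal{F}}L_p(f). \tag{2}$$

Ties may be broken arbitrarily. The model is evaluated on $P_\mathcal{V}$, so the losses of interest are

$$e(p)=L_1(f_p),\qquad e_i=e(i/n)\quad(i=0,\dots,n),$$

where $n$ is the training set size. The true out-of-cluster loss is $e_0$.

## 3 Theoretical Properties

We begin with monotonicity. By (1), each model can be drawn as a line over $[0,1]$, whose height at the right endpoint is its validation loss. For $p<q$, the line of $f_q$ is on or above that of $f_p$ at $p$, and on or below it at $q$. It cannot cross back before reaching $1$.

**Theorem 3.1** (Barnes and Dubrawski). *Under (2), $e(q)\le e(p)$ whenever $0\le p<q\le1$. In particular, $e_0\ge e_1\ge\dots\ge e_n$.*

*Proof.* Given in Appendix A.1. ∎

**Remark.** No convexity, continuity or uniqueness is assumed. The inequality holds for every choice of minimizers, so it also holds in expectation when that choice is random.

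In [1], monotonicity is also asserted for leakage from $\mathcal{T}$ to $\mathcal{V}$. There the model remains $f_0$ and the validation set is contaminated, which gives the losses

$$\tilde e_i=L_{1-i/n}(f_0).$$

This claim needs a further assumption.

**Theorem 3.2.** *Assume (2).*

1. *The sequence $\tilde e_i$ is affine in $i$. It is non-increasing if and only if $\ell_{P_\mathcal{T}}(f_0)\le\ell_{P_\mathcal{V}}(f_0)$.*
2. *It can be strictly increasing, even for squared loss.*
3. *If there are $k\ge2$ equally weighted clusters, then the average of $\tilde e_i$ over the $k$ choices of held-out cluster is non-increasing in $i$.*

*Proof.* Given in Appendix A.2. ∎

**Remark.** The argument in [1] infers $\tilde e_n\le\tilde e_0$ from optimality. However, optimality compares two models on one distribution, whereas this inequality compares one model on two distributions. A particular held-out cluster may simply be easier than the rest.

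We next consider the shape of $e$. According to [1, Theorem 3.2], the sequence $e_0,\dots,e_n$ is convex whenever (2) holds and both risks are strictly convex and differentiable. In fact, these assumptions permit every strictly decreasing shape.

**Theorem 3.3.** *Among problems with one real parameter, an optimal learner, and strictly convex differentiable risks:*

1. *there is a least-squares problem whose sequence $e_0,\dots,e_n$ is nonconvex for every $n\ge2$;*
2. *every strictly decreasing real sequence $c_0>\dots>c_n$ occurs as $e_0,\dots,e_n$ for some loss.*

*Proof.* Given in Appendix A.3. ∎

**Remark.** The proof of convexity in [1] applies their Lemma A.2, which has an additional hypothesis on the ratio of the derivatives of the two risks. That hypothesis is neither assumed in the theorem nor verified.

For quadratic risks, which include those of linear and ridge regression, there is a sharp replacement.

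**Theorem 3.4.** *Assume (2), and let $\ell_{P_\mathcal{T}}$ and $\ell_{P_\mathcal{V}}$ be quadratic functions on $\mathcal{F}=\mathbb{R}^m$ with positive definite Hessians $H_\mathcal{T}$ and $H_\mathcal{V}$. If*

$$H_\mathcal{V}\succeq\tfrac23H_\mathcal{T},$$

*then $e$ is convex on $[0,1]$. For any pair of positive definite Hessians violating this condition, the two minimizers can be placed so that $e$ is strictly concave near $0$.*

*Proof.* Given in Appendix A.4. ∎

## 4 Hypothesis Testing

Let $p_0>0$ be the unknown leakage level. The test in [1, Section 4] looks for evidence that $e(p_0)>e(1)$, since both quantities can be estimated. It then concludes that $e(0)>e(p_0)$, meaning that cross-validation is biased. This last step is justified there by convexity of $e$, which Theorem 3.3 shows may fail. For unconstrained convex problems, the step is nevertheless valid.

**Theorem 4.1.** *Assume (2). Let $\mathcal{F}$ be an open convex subset of a normed space, and let both risks be convex and differentiable. If $p_0>0$ and $e(p_0)>e(1)$, then $e(0)>e(p_0)$.*

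*Proof.* Given in Appendix A.5. ∎

## 5 Previous Work

The leakage model comes from [2], and Theorem 3.1 from [1]. The underlying inequality is older than either. To compare the proofs we know, fix $p<q$ and put $d(r)=L_r(f_q)-L_r(f_p)$. Each proof starts from the optimality relations $d(p)\ge0\ge d(q)$ and must reach $d(1)\le0$.

Barnes and Dubrawski [1, Lemma A.1] first separate the cases $f_p=f_q$ and $f_p\ne f_q$. In the second case they derive, in turn, the signs of $d(1)-d(0)$, of $d(0)$, and of $d(1)$. They take the optimality relations to be strict, so their argument needs a small repair when minimizers are not unique.

The exchange argument for penalty methods [3, Section 13.1] eliminates the training risk. In our notation, one multiplies the two relations by $1-q$ and $1-p$, subtracts, and checks the identity

$$(1-p)\,d(q)-(1-q)\,d(p)=(q-p)\,d(1).$$

The closest predecessor is the argument of Nau [4, Proposition 3], as presented by Fissler and Ziegel [5, Proposition 2.5 and Remark 2.6]. It introduces $\mu=(q-p)/(1-p)$ and rewrites the mixture at level $q$ as $L_q=(1-\mu)L_p+\mu L_1$. It then expands the optimality relation at $q$ and rearranges it into $\frac{1-\mu}{\mu}\,d(p)\le-d(1)$.

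These last two proofs compute the linear relation among $d(p)$, $d(q)$ and $d(1)$. Ours is their geometric counterpart, and it is simpler because it never finds that relation. It uses only the direction in which the line $d$ runs, so there is no coefficient to choose and no identity to verify. We claim no novelty for the ingredients. Drawing risks as lines is familiar from Savage [6] and from cost curves [7], and single-crossing arguments are standard in comparative statics [8].

On convexity, Thudi et al. [9, Theorem 3.1] show that the target loss is convex in the mixture weights for squared or cross-entropy loss, provided there is no covariate shift and the class contains the Bayes predictors. For linear least squares, the absence of covariate shift gives $H_\mathcal{V}=H_\mathcal{T}$, and Theorem 3.4 determines how far this equality can be relaxed. The loss built for Theorem 3.3 has the form of a matching loss [10].

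## 6 Conclusion

The monotonicity theorem of Barnes and Dubrawski follows from comparing two straight lines. Leakage into the training set therefore cannot make an optimal learner look worse. Optimality says little about how quickly the bias appears, since any strictly decreasing sequence of losses is possible even with strictly convex risks. Convexity of the loss, and monotonicity under reverse leakage, require additional assumptions such as those given here.

## Appendix A: Proofs

### A.1 Theorem 3.1

*Proof.* By (1), the function $d(r)=L_r(f_q)-L_r(f_p)$ is affine in $r$. By (2), $d(p)\ge0\ge d(q)$, and $p<q$, so $d$ is non-increasing. Hence

$$e(q)-e(p)=d(1)\le d(q)\le0.\qquad∎$$

### A.2 Theorem 3.2

*Proof.* **Part 1.** By (1), $\tilde e_i$ interpolates linearly between $\tilde e_0=\ell_{P_\mathcal{V}}(f_0)$ and $\tilde e_n=\ell_{P_\mathcal{T}}(f_0)$.

**Part 2.** Use constant predictors $\theta\in\mathbb{R}$ and squared loss. Let $y=\pm1$ with equal probability under $P_\mathcal{T}$, and let $y=0$ under $P_\mathcal{V}$. The risks are $\theta^2+1$ and $\theta^2$, respectively. Thus $f_0=0$ and $\tilde e_i=i/n$.

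**Part 3.** Let $P_1,\dots,P_k$ be the cluster distributions and $\bar P$ their uniform mixture. Let $Q_j$ be the uniform mixture of all clusters except $j$, and let $g_j$ be the learner's minimizer of $\ell_{Q_j}$. The average of $\tilde e_i$ is $D(1-i/n)$, where

$$D(r)=\frac1k\sum_{j=1}^k\Big[(1-r)\,\ell_{Q_j}(g_j)+r\,\ell_{P_j}(g_j)\Big].$$

For each $s\in\{1,\dots,k\}$, optimality of the $g_j$ gives

$$D(0)\le\frac1k\sum_{j=1}^k\ell_{Q_j}(g_s)=\ell_{\bar P}(g_s)=\Big(1-\frac1k\Big)\ell_{Q_s}(g_s)+\frac1k\,\ell_{P_s}(g_s).$$

Averaging over $s$ yields $D(0)\le D(1/k)$. The affine function $D$ is therefore non-decreasing, so $D(1-i/n)$ is non-increasing in $i$. ∎

### A.3 Theorem 3.3

*Proof.* **Part 1.** Use the models $x\mapsto\theta x$ and squared loss. Let $P_\mathcal{T}$ be the point mass at $(x,y)=(2,0)$ and $P_\mathcal{V}$ the point mass at $(1,1)$. The risks $4\theta^2$ and $(1-\theta)^2$ are strictly convex and differentiable. The minimizer of $L_p$ is $\theta=p/(4-3p)$, so

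$$e(p)=\frac{16(1-p)^2}{(4-3p)^2}.$$

Since $e_0=1$ and $e_n=0$, convexity would require $e_1\le1-1/n$. However,

$$e(p)-(1-p)=\frac{p(1-p)(8-9p)}{(4-3p)^2},$$

which is positive at $p=1/n$ for every $n\ge2$. For example, $n=2$ gives the sequence $1,\ 16/25,\ 0$.

**Part 2.** Define $t_0<\dots<t_n$ by

$$t_0=0,\qquad t_{i+1}-t_i=\frac{c_i-c_{i+1}}{1-\frac{2i+1}{2n}}\quad(0\le i<n).$$

Let $\phi$ interpolate the points $(t_i,i/n)$ linearly, and extend it continuously with slope $1$ outside $[t_0,t_n]$. As $\phi$ is continuous and strictly increasing, the function

$$\Phi(\theta)=c_0+\int_0^\theta\phi(t)\,dt$$

is differentiable and strictly convex.

Use constant predictors $\theta\in\mathbb{R}$ and the loss $\ell(\theta,y)=\Phi(\theta)-y\theta$. Let $y=0$ under $P_\mathcal{T}$ and $y=1$ under $P_\mathcal{V}$. Then every $L_p(\theta)=\Phi(\theta)-p\theta$ is strictly convex and differentiable, and $L_{i/n}$ is minimized at $t_i$. Consequently $e_0=c_0$, and

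$$e_i-e_{i+1}=\int_{t_i}^{t_{i+1}}\big(1-\phi(t)\big)\,dt=(t_{i+1}-t_i)\Big(1-\frac{2i+1}{2n}\Big)=c_i-c_{i+1}.$$

Hence $e_i=c_i$ for all $i$. ∎

### A.4 Theorem 3.4

*Proof.* Move the minimizer of $\ell_{P_\mathcal{V}}$ to the origin and diagonalize the two Hessians simultaneously. Up to additive constants, the risks become

$$\ell_{P_\mathcal{T}}(\theta)=\sum_j(\theta_j-z_j)^2,\qquad\ell_{P_\mathcal{V}}(\theta)=\sum_j\lambda_j\theta_j^2,$$

where $\lambda_j>0$ are the eigenvalues of $H_\mathcal{T}^{-1}H_\mathcal{V}$. The condition in the theorem says that every $\lambda_j\ge2/3$.

Put $w_j=1-p+p\lambda_j>0$ and $u_j=(1-p)/w_j$. The minimizer of $L_p$ has coordinates $z_ju_j$, so

$$e(p)=e(1)+\sum_j\lambda_jz_j^2u_j^2.$$

Differentiation in $p$ gives $u_j'=-\lambda_j/w_j^2$ and $u_j''=2\lambda_j(\lambda_j-1)/w_j^3$. Therefore

$$e''(p)=2\sum_j\frac{\lambda_j^2z_j^2}{w_j^4}\Big[(1-p)(3\lambda_j-2)+p\lambda_j\Big].$$

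If every $\lambda_j\ge2/3$, each term is nonnegative on $[0,1]$. If some $\lambda_j<2/3$, take $z$ to be the $j$th unit vector. Then $e''(0)<0$, and by continuity $e$ is strictly concave near $0$. ∎

### A.5 Theorem 4.1

*Proof.* Suppose the conclusion fails. Theorem 3.1 then gives $e(0)=e(p_0)$. Apply the argument of Appendix A.1 with $p=0$ and $q=p_0$. It gives $0=d(1)\le d(p_0)\le0$, so $f_0$ minimizes $L_{p_0}$ as well as $L_0$.

Since $\mathcal{F}$ is open, the derivative $\nabla L_r(f_0)$ vanishes at $r=0$ and at $r=p_0$. It is affine in $r$, so it also vanishes at $r=1$. By convexity, $f_0$ minimizes $L_1$. Thus $e(1)=e(0)=e(p_0)$, contrary to the hypothesis. ∎
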